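# A convergent $1/q$ expansion for the large-$N$ entropy of the Sachdev-Ye-Kitaev model up to the spectral edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Sachdev-Ye-Kitaev (SYK) model for $N\to\infty$ at fixed even $q$. The Q-Hermite approximation gives the entropy per fermion $\frac12\log2-\theta^2/q^2$, with $\theta=\arcsin(E/E_0)$, and its known corrections become large at the spectral edge. We prove that, when $E_0$ is the true ground state energy, the corrections form a power series in $1/q$ that converges in a disc independent of the energy. For all sufficiently large even $q$, the series and its $\theta$-derivative converge to the exact result uniformly up to the edge. For the same $q$, the expansions of the specific heat and of the logarithm of the two-point function converge uniformly in temperature. We do not obtain a numerical value for the radius of convergence. For every even $q\ge4$ we also prove an inequality, saturated by the Q-Hermite approximation, that bounds the growth of the level density at the edge from below. For $q=4$ the bound is within 1.5% of the published numerical value.

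## 1 Introduction

The level density of a system of many fermions is typically Gaussian in its centre and grows like $\exp(c\sqrt E)$ above the ground state [1]. Ensembles with random few-body interactions [2] provide a setting in which both regimes can be studied. The best understood of them is the SYK model [3–5] of $N$ Majorana fermions with a $q$-body interaction.

If the crossings of Wick contractions are treated as independent, the SYK moments become those of the Q-Hermite weight function [6,7], which contains both regimes. This is the limiting density when $q^2/N$ is fixed [8,9], but it is also a good approximation at fixed $q$.

To understand why, García-García, Jia and Verbaarschot [10] computed the first correction by counting triangles in intersection graphs. The correction is small in the bulk and overwhelms the leading term near the edge. They left open how the expansion could be resummed there. The next order was obtained in [11], where the moment expansion was also related to the $1/q$ expansion of the free energy [5,12].

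The large-$N$ free energy is now known rigorously. It was obtained at high temperature in [13], and He [14] proved that it is given by the Schwinger-Dyson equations at all temperatures. The ground state energy for growing $q$ was found in [15]. The comparison with the large-$q$ solution in [14] has an error $\beta^4/q$ and requires $q\ge\beta^2$, so it does not control the approach to the edge.

There are two obstacles to a uniform result. The two-point function decays as $\tau^{-2/q}$, so a direct expansion generates powers of $(\log\beta)/q$. Moreover, the edge is governed by a term of order $1/\beta$ in a quantity of order $\beta$.

In this paper we show that, to leading exponential order in $N$ and for sufficiently large even $q$, the expansion about the Q-Hermite result converges on the whole spectrum. We overcome the first obstacle by solving the Schwinger-Dyson equations for complex $1/q$ in a disc that does not shrink with the temperature. We overcome the second with an exact formula for the entropy that is stationary, term by term, at the conformal solution.

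Section 2 defines the model, and section 3 states the convergence theorems. The entropy formula is derived in section 4 and applied to the specific heat and the spectral density in sections 5 and 6. Section 7 contains the inequality valid for all even $q\ge4$, and section 8 concludes. Technical proofs are given in three appendices.

## 2 SYK model and Q-Hermite approximation

### 2.1 The Hamiltonian

Let $N$ and $q\ge4$ be even, and write $\Delta=1/q$. With $\{\gamma_i,\gamma_j\}=2\delta_{ij}$ and $\alpha=\{i_1<\dots<i_q\}$,

$$H=\sum_\alpha J_\alpha\Gamma_\alpha,\qquad \Gamma_\alpha=i^{q/2}\gamma_{i_1}\cdots\gamma_{i_q},\qquad \langle J_\alpha^2\rangle=\frac{(q-1)!}{2qN^{q-1}} .$$

The $J_\alpha$ are independent centred Gaussians, $\langle\cdot\rangle$ is their average, and $\operatorname{tr}$ is the normalized trace. The second moment $M_2=\langle\operatorname{tr}H^2\rangle$ satisfies $M_2/N\to\Delta^2/2$.

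### 2.2 The large-$N$ limit

For a function on $(0,L]$ and $n\ge0$, put

$$\nu_n=n+\tfrac12,\qquad \omega_n=\frac{\pi\nu_n}{L},\qquad \hat f_n=\int_0^L f(\tau)\sin\omega_n\tau\,d\tau .$$

We will use Parseval's identity and integration by parts in the forms

$$\int_0^Lfg=\frac2L\sum_n\hat f_n\hat g_n,\qquad \omega\hat f=f(0)-\widehat{f''}/\omega\quad\text{if } f'(L)=0. \tag{2.1}$$

Our starting point is the following result of He [14, Theorem 1.1(i) and Lemma 2.4], in our normalization. For $L=\beta/2$ there is a unique function

$$G_\beta(\tau)=\int_0^\infty\frac{\cosh E(L-\tau)}{\cosh EL}\,\rho(dE), \tag{2.2}$$

with $\rho$ a probability measure, that solves

$$1/\hat G_n=\omega_n+2\Delta\hat\Sigma_n,\qquad \Sigma=G^{q-1}. \tag{2.3}$$

It depends continuously on $\beta$, and $N^{-1}\langle\log\operatorname{tr}e^{\pm\beta H}\rangle\to\Phi(\beta)$, where $\Phi(0)=0$ and

$$e(\beta):=\Phi'(\beta)=\Delta^2\int_0^{\beta/2}G_\beta^q\,d\tau . \tag{2.4}$$

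The kernel in (2.2) has transform $\omega_n/(\omega_n^2+E^2)$, so $\hat G_n>0$.

Uniqueness holds more generally. For any real $q>2$, equation (2.3) has at most one bounded solution with $G\ge0$ and $\hat G_n>0$. Indeed, for two solutions $\int(G_1-G_2)(\Sigma_1-\Sigma_2)\ge0$, while (2.3) makes every term of the corresponding Parseval sum negative unless $\hat G_{1,n}=\hat G_{2,n}$.

As a function of the standardized couplings, $\log\operatorname{tr}e^{\beta H}$ has Lipschitz constant at most $|\beta|\sqrt{M_2}$. Gaussian concentration and convexity therefore give almost sure convergence to $\Phi$ for all $\beta$. It follows that the extreme eigenvalues divided by $N$ tend to $\pm e_0$, almost surely and in mean, where $e_0=\lim_{\beta\to\infty}e(\beta)$.

Let $\mathcal N(E)$ be the number of eigenvalues below $E$. Since $\Phi$ is differentiable, the Gärtner-Ellis theorem gives almost surely, for $0\le\theta<\pi/2$,

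$$\frac1N\log\mathcal N(-Ne_0\sin\theta)\to s(\theta):=\tfrac12\log2+\inf_{\beta\ge0}\,[\Phi(\beta)-\beta e_0\sin\theta]. \tag{2.5}$$

We define $s(\pi/2)$ by continuity. For almost every $\theta$,

$$-s'(\theta)=\beta e_0\cos\theta,\qquad\text{where } e(\beta)=e_0\sin\theta . \tag{2.6}$$

### 2.3 Q-Hermite approximation

To leading exponential order, the Q-Hermite density corresponds to [6,10]

$$e_0^{\rm QH}=1/q^2,\qquad s^{\rm QH}(\theta)=\tfrac12\log2-\theta^2/q^2 .$$

This agrees with the large-$q$ solution $G^q\approx e^{g_0}$ of [5]. To write it down, define $u\in(0,\pi/2)$ by $L=u/\cos u$, and set

$$e^{g_0}=y_*^{-2},\qquad y_*(\tau)=\frac{\cos\big(u(1-\tau/L)\big)}{\cos u}. \tag{2.7}$$

Then $g_0''=2e^{g_0}$, $g_0(0)=g_0'(L)=0$, and $\int_0^Le^{g_0}=\sin u$.

## 3 $1/q$ expansion

Our main result is the following.

**Theorem 1.** *There are constants $r,C>0$ and functions $\varepsilon_0(\Delta)$ and $\Psi(\theta,\Delta)$, holomorphic in $|\Delta|<r$, with $\Psi$ continuous for $0<\theta\le\pi/2$ and*

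$$|\varepsilon_0-1|+|\Psi-1|\le C|\Delta| ,$$

*such that for every even $q>1/r$ and all $0\le\theta\le\pi/2$,*

$$e_0=\frac{\varepsilon_0(1/q)}{q^2},\qquad s(\theta)=\tfrac12\log2-\frac2{q^2}\int_0^\theta t\,\Psi(t,1/q)\,dt. \tag{3.1}$$

By Cauchy's estimates, this means that

$$s(\theta)=\tfrac12\log2-\frac{\theta^2}{q^2}+\sum_{k\ge1}\frac{s_k(\theta)}{q^{k+2}},\qquad s_k(0)=0,\qquad |s_k'(\theta)|\le Cr^{-k}\theta . \tag{3.2}$$

In particular, the Q-Hermite form gives both $\frac12\log2-s(\theta)$ and $s(\theta)-s(\pi/2)$ with *relative* error $O(1/q)$, however close $\theta$ is to the edge.

Theorem 1 will be deduced from its canonical counterpart.

**Theorem 2.** *There are $r,C>0$, independent of $\beta>0$ and $0<\tau\le\beta/2$, with the following property. Write $\beta=2u/\cos u$. For even $q>1/r$, the quantities*

$$q\log G_\beta(\tau)-g_0(\tau)\qquad\text{and}\qquad \frac{q^2\Phi''(\beta)}{\chi_0(\beta)}-1,\qquad \chi_0=\frac{\cos^3u}{2(\cos u+u\sin u)},$$

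*are the values at $\Delta=1/q$ of functions holomorphic in $|\Delta|<r$ and bounded there by $C|\Delta|$.*

In the proofs, $C$ may increase and $r$ may decrease finitely many times. Neither depends on $L$.

We first rescale (2.3). Fix $L>0$, write $\beta=2Le^z$, and put $G_\beta(e^z\tau)=\kappa G(\tau)$, where

$$\kappa=(Ke^{-2z})^\Delta,\qquad K=(1-2\Delta)\frac{\tan\pi\Delta}{\pi\Delta}.$$

With $A_n=\omega_n\hat G_n$, the equation on $(0,L]$ becomes

$$1/A_n=\kappa+2\Delta K\,\hat\Sigma_n/\omega_n . \tag{3.3}$$

Let $y_c=\frac{2L}\pi\sin\frac{\pi\tau}{2L}$. For $-1<\operatorname{Re}\lambda<2$, a standard beta integral gives

$$\widehat{y_c^{-\lambda}}_n=\frac{\pi\,(\pi/L)^{\lambda-1}}{2\Gamma(\lambda)\sin(\pi\lambda/2)}\,\frac{\Gamma(\nu_n+\lambda/2)}{\Gamma(\nu_n+1-\lambda/2)} . \tag{3.4}$$

Hence for $0<\operatorname{Re}\Delta<1/2$ the conformal pair $G_c=y_c^{-2\Delta}$, $\Sigma_c=y_c^{2\Delta-2}$ of [3–5] solves (3.3) with $\kappa$ replaced by zero.

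The entropy will depend only on the ratios $t_m=\hat G_m/\hat G_{m-1}$, $m\ge1$. Their free values (for $G=1$) and their conformal values are

$$t_m^f=\frac{m-1/2}{m+1/2},\qquad t_m^c=\frac{m-\delta}{m+\delta},\qquad \delta=\tfrac12-\Delta .$$

Let $\mu_n=\min(\omega_n,1)$. The following is proved in appendix A.

**Proposition 3.** *There are $r,C>0$ such that, for every $L>0$ and all complex $|\Delta|,|z|<r$, equation (3.3) has a solution $G=e^{\Delta g}$, $\Sigma=e^{(1-\Delta)g}$, holomorphic in $(\Delta,z)$, with*

$$|g-g_0|\le C(|\Delta|+|z|)(1+\tau)^{-3/4},\qquad |t_m-t_m^c|\le C|\Delta|\,\frac{\mu_m^{3/4}}m . \tag{3.5}$$

*For real $\Delta$ and $z$, the function $g$ is real and $\hat G_n>0$.*

By the uniqueness statement of section 2.2, this is the physical solution when $\Delta=1/q$ and $z$ is real. At $z=0$ we have $q\log G_\beta=\log K+g$, which proves the first half of Theorem 2.

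## 4 Exact result for the entropy

Let $s_\beta=\frac12\log2+\Phi-\beta\Phi'$ be the canonical entropy, and define

$$U_m(t)=m\log t+\frac{m-\delta}{2t}-\frac{(m+\delta)t}2 .$$

Its derivative vanishes at the conformal ratio:

$$U_m'(t)=\frac{(m+\delta)(t-t_m^c)(1-t)}{2t^2}. \tag{4.1}$$

**Proposition 4.** *For every even $q\ge4$ and every $\beta>0$,*

$$s_\beta=s_0+\sum_{m\ge1}\big[U_m(t_m)-U_m(t^c_m)\big],\qquad s_0=\tfrac12\log2-\int_0^\Delta\pi(\tfrac12-x)\tan\pi x\,dx . \tag{4.2}$$

The constant $s_0$ is the familiar expression for the zero-temperature entropy [4,5,16].

*Proof.* We use (2.3) with $L=\beta/2$ and $A_n=\omega_n\hat G_n$. Since $\Sigma$ is monotone, $\hat\Sigma_n=O(1/n)$, and so $A_n-1=O(n^{-2})$.

Consider the convex functional

$$\sum_n(A_n-1-\log A_n)+\Delta^2L\int_0^LG^q$$

on bounded $G\ge0$ with $A_n>0$. By (2.1) and (2.3) its first variation vanishes at $G_\beta$, which is therefore its minimizer.

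In the variable $\tau/L$, the first term is independent of $L$ and the second is linear in $L^2$. The minimum is thus concave in $L^2$, and its derivative with respect to $\beta$ is $e(\beta)$ almost everywhere. It tends to zero with $L$, as the trial function $G=1$ shows. Hence the minimum equals $\Phi$.

Parseval's identity and (2.3) also give $Le=\Delta\sum_n(1-A_n)$. Therefore

$$s_\beta-\tfrac12\log2=(1+\Delta)\sum_n(A_n-1)-\sum_n\log A_n . \tag{4.3}$$

Summation by parts gives $-\sum_n\log A_n=\sum_mm\log(t_m/t_m^f)$.

For the first sum in (4.3) we use an identity of Pohozaev type. The function

$$\phi=\frac L\pi\sin\frac{\pi\tau}L\,G'+\Delta\cos\frac{\pi\tau}L\,G$$

is bounded, and $\phi\Sigma$ is the derivative of $\Delta\frac L\pi\sin\frac{\pi\tau}L\,G^q$. Thus $\int_0^L\phi\Sigma=0$. With $\hat G_{-1}=-\hat G_0$, the transform of $\phi$ is

$$2\hat\phi_n=(n-\delta)\hat G_{n-1}-(n+1+\delta)\hat G_{n+1}.$$

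By (2.1) and (2.3), as $M\to\infty$,

$$\sum_{n<M}2\hat\phi_n/\hat G_n=\sum_{n<M}2\omega_n\hat\phi_n+o(1).$$

For $G=1$ the two sides agree term by term, and we subtract this case. The right side is then linear in the $A_n-1$, with coefficients

$$\nu_n^{-1}\big[(\nu_n+1)(\nu_n+\Delta)-(\nu_n-1)(\nu_n-\Delta)\big]=2(1+\Delta).$$

The boundary terms on both sides are $O(1/M)$. We obtain

$$2(1+\Delta)\sum_n(A_n-1)=\sum_{m\ge1}\Big[(m-\delta)\Big(\frac1{t_m}-\frac1{t^f_m}\Big)-(m+\delta)(t_m-t_m^f)\Big].$$

Substituting in (4.3) gives $s_\beta=\frac12\log2+\sum_m[U_m(t_m)-U_m(t_m^f)]$.

Finally, $\sum_m[U_m(t^f_m)-U_m(t_m^c)]$ vanishes at $\Delta=0$. Since $U_m'(t^c_m)=0$, its derivative with respect to $\Delta$ is

$$\sum_{m\ge1}\Big[\frac{1/2}{m^2-1/4}-\frac{2\delta^2}{m^2-\delta^2}\Big]=\pi\delta\cot\pi\delta=\pi(\tfrac12-\Delta)\tan\pi\Delta .$$

This proves (4.2). ∎

## 5 Corrections to the specific heat

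For the solution of Proposition 3, define

$$\varepsilon=Ke^{-z}\int_0^Le^g\,d\tau,\qquad \sigma=\frac1{\Delta^2}\sum_{m\ge1}\int_{t^c_m}^{t_m}U_m'(t)\,dt,$$

where the last integrals are along straight segments.

For small $r$ these segments stay away from zero, and $|1-t|\le C/m$ on them. By (4.1) and (3.5), the $m$-th integral is at most $C|\Delta|^2\mu_m^{3/2}/m^2$ in absolute value. Also $\sum_m\mu_m^{3/2}/m^2\le C\min(1,1/L)$. Both functions are therefore holomorphic, and

$$|\varepsilon|\le C\min(1,|\beta|),\qquad |\sigma|\le C\min(1,1/|\beta|). \tag{5.1}$$

Different pairs $(L,z)$ may describe the same $\beta=2Le^z$. By uniqueness they give the same $\varepsilon$ and $\sigma$ for real $z$ and real $\Delta>0$, and hence wherever both are defined. Thus $\varepsilon$ and $\sigma$ are holomorphic functions of $(\beta,\Delta)$ on $|\arg\beta|<r$, $|\Delta|<r$.

For even $q>1/r$ and real $\beta$, equations (2.4) and (4.2) give $e=\Delta^2\varepsilon$ and $s_\beta=s_0+\Delta^2\sigma$. The relation $ds_\beta=-\beta\,de$ then reads

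$$\partial_\beta\sigma=-\beta\,\partial_\beta\varepsilon . \tag{5.2}$$

The values $\Delta=1/q$ accumulate at the centre of the disc, so (5.2) holds for all $\Delta$.

Now apply Cauchy's estimate in $\log\beta$ to (5.1), using $\varepsilon$ for $|\beta|\le1$ and $\sigma$ for $|\beta|\ge1$. In a smaller sector this gives

$$|\partial_\beta\varepsilon|\le C(1+|\beta|)^{-3}. \tag{5.3}$$

At $\Delta=0$ and real $\beta$ we have $\varepsilon=\sin u$ and $\partial_\beta\varepsilon=\chi_0\ge C^{-1}(1+\beta)^{-3}$. Hence $\partial_\beta\varepsilon/\chi_0-1$ is uniformly bounded and vanishes at $\Delta=0$. Schwarz's lemma completes the proof of Theorem 2. ∎

## 6 Corrections to the spectral density

### 6.1 Proof of Theorem 1

By (5.3), $\varepsilon_0(\Delta)=\lim_{\beta\to\infty}\varepsilon$ exists and is holomorphic and bounded. Moreover $\varepsilon_0(0)=1$, and $|\varepsilon_0-\varepsilon|\le C(1+|\beta|)^{-2}$.

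The three functions

$$\varepsilon\,\frac{1+\beta}\beta,\qquad(\varepsilon_0-\varepsilon)(1+\beta)^2,\qquad\varepsilon_0+\varepsilon$$

are bounded and holomorphic in $\ell=\log\beta$ and $\Delta$. For real $\ell$ and $\Delta=0$ they are bounded below by a positive constant. By Cauchy's estimates, their real parts remain so after decreasing $r$. Consequently

$$W(\ell,\Delta)=\log\varepsilon-\tfrac12\log(\varepsilon_0^2-\varepsilon^2)$$

is holomorphic, and $W-\ell$ is bounded.

The condition $\varepsilon=\varepsilon_0\sin\theta$ reads $W=\log\tan\theta$. At $\Delta=0$ its solution is $\ell_0=\log(2\theta/\cos\theta)$, and

$$\partial_\ell W(\ell_0,0)=\frac{\theta}{\sin\theta\,(\cos\theta+\theta\sin\theta)}\ge\frac2\pi .$$

The implicit function theorem therefore applies with constants independent of $\theta$. It gives a solution $\ell(\theta,\Delta)$, holomorphic in a fixed disc, with $|\ell-\ell_0|\le C|\Delta|$. This solution is continuous in $\theta\in(0,\pi/2)$ and real for real $\Delta$. By (2.6), equation (3.1) holds with

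$$\Psi=\varepsilon_0e^{\ell-\ell_0}=\frac{\beta\sqrt{\varepsilon_0^2-\varepsilon^2}}{2\theta}.$$

It remains to extend $\Psi$ to $\theta=\pi/2$. Appendix B shows that $\tilde c=\lim_{\beta\to\infty}\beta\sigma$ exists for real $0<\Delta<r$. Integrating (5.2) by parts gives $\beta^2(\varepsilon_0-\varepsilon)\to\tilde c/2$, so $\Psi\to\sqrt{\tilde c\,\varepsilon_0}/\pi$. Since $\Psi$ is uniformly bounded, Vitali's theorem extends this convergence to the whole disc. ∎

Near the edge, $\pi/2-\theta$ is proportional to the square root of the excitation energy, so (3.1) reduces to Bethe's law. The coefficient in $s_\beta=s_0+c/\beta+o(1/\beta)$, which fixes the coupling of the Schwarzian action [5], is

$$c=\pi^2\Delta^2\,\Psi(\pi/2,\Delta)^2/\varepsilon_0(\Delta).$$

It too has a convergent $1/q$ expansion.

### 6.2 The first correction

The first two Taylor coefficients of $q^2\Phi=\Phi_0+\Phi_1/q+\cdots$ were computed in [5] and [12]:

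$$\Phi_0=2u\tan u-u^2,\qquad\Phi_1=4u^2-4u\tan u\,(1-u^2/3).$$

The lowest term of $\Phi_1$ is $-\beta^6/720$, which is the triangle correction of [10], as shown in [11]. At fixed energy, the first correction to the entropy is $\Phi_1/q^3$, and it has a pole at the Q-Hermite edge.

By (5.3) we may take $\beta\to\infty$ term by term. This gives $\varepsilon_0=1-(2-\pi^2/6)\Delta+O(\Delta^2)$. Varying (2.5) to first order at fixed $\theta$ then yields

$$s_1(\theta)=4\theta^2-\tfrac13(\pi^2-4\theta^2)\,\theta\tan\theta . \tag{6.1}$$

The shift of the edge has cancelled the pole. Equation (3.2) shows that such a cancellation occurs at every order.

## 7 The Q-Hermite approximation as a bound

We now allow any even $q\ge4$. The function (2.2) is holomorphic in $0<\operatorname{Re}\tau<\beta$ and real on the middle line. Define

$$v(\beta)=\Delta^2\int_0^\infty G_\beta(\beta/2+it)^q\,dt>0 .$$

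For the solution (2.7) one finds $(e,v)=\Delta^2(\sin u,\cos u)$. The Q-Hermite angle thus parametrizes a circle whose radius is $e_0^{\rm QH}$. The exact model stays inside the corresponding circle.

**Theorem 5.** *For every even $q\ge4$ and every $\beta>0$,*

$$e(\beta)^2+v(\beta)^2\le e_0^2 . \tag{7.1}$$

*Consequently*

$$\liminf_{\theta\to\pi/2}\frac{s(\theta)-s(\pi/2)}{\pi/2-\theta}\ \ge\ \frac1q\Big(1-\frac2q\Big)\tan\frac\pi q . \tag{7.2}$$

*Proof.* We need two further results of [14].

First, the largest eigenvalue $E_{\max}$ is Lipschitz in the standardized couplings, with constant $\Lambda\le\sqrt{M_2/(N-q+1)}=O(1)$ [14, Lemma 2.1].

Second, for fixed $\beta$ there are nonrandom Hermitian matrices $B_N$, acting on the Hilbert space tensored with an auxiliary space, with the following property. For $H'=H\otimes1+B_N$ and $Z=\langle\operatorname{tr}e^{\beta H'}\rangle$,

$$C_N(\tau):=\frac1{Z\binom Nq}\sum_\alpha\big\langle\operatorname{tr}\,e^{(\beta-\tau)H'}\Gamma_\alpha e^{\tau H'}\Gamma_\alpha\big\rangle\to G_\beta(\tau)^q$$

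on $[0,\beta]$. This follows from [14, Proposition 2.3 and (2.20)] by a diagonal choice of the source parameters. Hölder's inequality gives $|C_N|\le1$ on the strip $0\le\operatorname{Re}\tau\le\beta$. By Vitali's theorem, the convergence holds throughout its interior.

We work with matrix-valued functions of the couplings, with inner product $\langle\operatorname{tr}X^\dagger Y\rangle$. Let $\partial_\alpha$ be the derivative with respect to the standardized coupling, and set

$$\mathsf a=\sum_\alpha\langle J_\alpha^2\rangle^{1/2}\,\Gamma_\alpha\partial_\alpha,\qquad \mathsf n=\sum_\alpha\partial_\alpha^\dagger\partial_\alpha .$$

Left multiplication by $H$ equals $\mathsf a+\mathsf a^\dagger$, and $\mathsf a$ lowers $\mathsf n$ by one. This is the decomposition used in [15], and $\mathsf n$ is the finite-$N$ version of the chord number [17].

Take the unit vector $\psi=e^{\zeta H'}/\sqrt Z$, with $\zeta=\beta/2+it$. Duhamel's formula and Hölder's inequality give

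$$(\psi,\mathsf a\psi)=M_2\int_0^\zeta C_N(\tau)\,d\tau,\qquad(\psi,\mathsf n\psi)\le M_2|\zeta|^2 .$$

For a suitable angle $\varphi$, the vector $\tilde\psi=e^{i\varphi\mathsf n}\psi$ has $(\tilde\psi,H\tilde\psi)=2|(\psi,\mathsf a\psi)|$.

The scalar function $f=(\operatorname{tr}\tilde\psi^\dagger\tilde\psi)^{1/2}$ satisfies $\langle f^2\rangle=1$ and $\sum_\alpha\langle|\partial_\alpha f|^2\rangle\le M_2|\zeta|^2$. The logarithmic Sobolev inequality [18] gives $\langle f^2\log f^2\rangle\le2M_2|\zeta|^2$. The entropy inequality and Gaussian concentration then imply

$$2|(\psi,\mathsf a\psi)|\le\langle f^2E_{\max}\rangle\le\langle E_{\max}\rangle+\Lambda\sqrt{2\langle f^2\log f^2\rangle}=Ne_0+o(N).$$

Dividing by $N$, we find $\Delta^2\big|\int_0^\zeta G_\beta^q\big|\le e_0$. The real part of $\Delta^2\int_0^\zeta G_\beta^q$ is $e(\beta)$, and its imaginary part increases to $v(\beta)$ as $t\to\infty$. This proves (7.1).

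By (2.6) and (7.1), $-s'(\theta)\ge\beta v(\beta)$ almost everywhere. Also $e(\beta)<e_0$, so $\beta\to\infty$ as $\theta\to\pi/2$. Appendix C shows that $\liminf\beta v\ge\pi\Delta^2K$, which is the right side of (7.2). Integrating in $\theta$ completes the proof. ∎

For large $q$, equation (6.1) gives the edge slope $\pi\Delta^2(1-2\Delta+O(\Delta^2))$. The bound (7.2) is therefore exact through the first two orders.

For $q=4$ the bound is $1/8$. The numerical solution of [19] gives the slope $\sqrt{c\,e_0}=0.1268$. We quote this value only for comparison.

## 8 Conclusions and outlook

To leading exponential order in $N$, and for sufficiently large even $q$, the breakdown of the corrections to the Q-Hermite density at the edge is due entirely to the displacement of the ground state energy. Once this is included, the Q-Hermite entropy is the first term of a uniformly convergent series.

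We have not shown that $q=4$ lies inside the disc of convergence. The radius cannot exceed $1/2$, because $s_0$ is singular at $\Delta=-1/2$. Odd $q$ is not treated. Since $N\to\infty$ is taken first, our results also do not describe subextensive excitation energies.

## A Solution for complex $1/q$

For a sequence, put $\nabla x_m=m(x_m-x_{m-1})$ and $\nabla x_0=0$. The inverse of the map $f\mapsto\omega\hat f$ is

$$\mathcal Bx(\tau)=\frac2\pi\sum_n\frac{x_n}{\nu_n}\sin\omega_n\tau .$$

Neighbouring frequencies differ by a factor of at most 3. The usual product and quotient estimates therefore hold for $\nabla$.

### A.1 Estimates for the transform

**Lemma 6.** *For $5/8\le a\le7/8$, uniformly in $L$:*

*(i) If $|x|+|\nabla x|\le\mu^a$, then $|\mathcal Bx|\le C(1+\tau)^{-a}$.*

*(ii) If $|f|\le\tau^{-2-a}$, then $|\nabla(\hat f/\omega)|\le C\omega^a$, with $\nabla$ taken under the integral. If $|f|\le(1+\tau)^{-2-a}$, then $|\hat f/\omega|\le C$ and $|\nabla(\hat f/\omega)|\le C\mu^a$.*

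*(iii) If $f'(L)=0$ and $|f^{(j)}|\le\tau^{-a-j}$ for $j\le2$, then $|\omega\hat f|+|\nabla(\omega\hat f)|\le C\omega^a$.*

*Proof.* (i) For $\omega_n\le1/\tau$, use $|\sin\omega_n\tau|\le\omega_n\tau$. Let $k$ be the first remaining index, so that $1/\tau<\omega_k\le5/\tau$. Partial sums of $\sin\omega_n\tau$ are bounded by $L/\tau$. The total variation of $x_n/\nu_n$ over $n\ge k$ is at most $C\mu_k^a/\nu_k$. Summation by parts gives the claim.

(ii) Write $\hat f/\omega=\int\operatorname{sinc}(\omega\tau)\,\tau f\,d\tau$, where $\operatorname{sinc}x=\sin x/x$. Then use $|\nabla\operatorname{sinc}(\omega\tau)|\le C\min(\omega^2\tau^2,1)$.

(iii) Fix $m$ and split $f$ with a smooth cutoff between $1/(2\omega_m)$ and $1/\omega_m$. On the inner part, $\omega\sin\omega\tau$ and its difference $\nabla$ are $O(\omega_m)$. The outer part $f_2$ has $\omega\hat f_2=-\widehat{f_2''}/\omega$ and $\int\tau|f_2''|\le C\omega_m^a$, so the kernel bounds in (ii) apply. ∎

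### A.2 An approximate solution

Let $|\Delta|\le1/16$ and $|z|\le1$. Put

$$G_*=y_*^{-2\Delta},\quad\Sigma_*=y_*^{2\Delta-2},\quad A^*=\omega\hat G_*,\quad A^c=\omega\hat G_c,\quad P_n=\mu_n^{2\Delta}.$$

The functions $y_c$ and $y_*$ are the members $t=0$ and $t=(\pi/2-u)/\cos u\in[1,\pi/2]$ of the family

$$y_t(\tau)=\frac{2(L+t)}\pi\sin\frac{\pi(\tau+t)}{2(L+t)} .$$

In particular, $y_*\asymp1+\tau$ and $|y_*^{(j)}|\le C(1+\tau)^{1-j}$.

*High frequencies.* By (2.1),

$$A^*=1-\omega^{-2}\big(G_*''(0)-\widehat{G_*''''}/\omega\big),\qquad \hat\Sigma_*/\omega=\omega^{-2}\big(1-\widehat{\Sigma_*''}/\omega\big). \tag{A.1}$$

Lemma 6(ii) shows that both sequences, and their differences $\nabla$, are bounded for $\omega\ge1/3$.

*Low frequencies.* For $1\le\tau\le L$ we have $y_t\asymp\tau$ and $|\partial_t\partial_\tau^jy_t|\le C\tau^{-j}$. Integrating in $t$ gives

$$|(G_*-G_c)^{(j)}|\le C\tau^{-2\operatorname{Re}\Delta-3/4-j}\quad(j\le2),\qquad|\Sigma_*-\Sigma_c|\le C\tau^{2\operatorname{Re}\Delta-11/4}.$$

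For $\tau\le1$, each function obeys these bounds separately. Lemma 6 now gives, for $\omega\le1$,

$$|A^*-A^c|+|\nabla(A^*-A^c)|\le C|P|\,\omega^{3/4},\qquad \Big|P\,\nabla\frac{\widehat{\Sigma_*-\Sigma_c}}\omega\Big|\le C\omega^{3/4}. \tag{A.2}$$

By (3.4), $|A^c|\asymp|P|$ and $|\nabla A^c|\le C|P|$ in this range.

Combining the two ranges, $|A^*|+|\nabla A^*|\le C|P|$ for all $n$. Since $A^*/P=1$ at $\Delta=0$, Schwarz's lemma gives $|A^*/P-1|\le1/4$ on a smaller fixed disc.

*The residual.* Define

$$\mathcal E_*=\Delta^{-1}(1/A^*-\kappa)-2K\hat\Sigma_*/\omega .$$

It is holomorphic at $\Delta=0$, where $A^*=\kappa=1$.

The conformal equation itself diverges for $\operatorname{Re}\Delta\le0$. Its differenced form,

$$\nabla(1/A^c)=2\Delta K\,\nabla(\hat\Sigma_c/\omega),$$

involves a convergent integral and holds on the whole disc by analytic continuation. Subtracting it and using (A.1) and (A.2), we obtain

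$$|P\,\nabla\mathcal E_*|\le C\mu^{3/4}\ \text{ for all }n,\qquad|\mathcal E_*|\le C\ \text{ for }\omega\ge1. \tag{A.3}$$

These bounds are first obtained for $\Delta\mathcal E_*$. The maximum principle then removes the factor $\Delta$.

### A.3 The nonlinear map

Let $X$ and $Y$ be the Banach spaces of sequences with norms

$$\|x\|_X=\sup\mu^{-3/4}(|x|+|\nabla x|),\qquad\|F\|_Y=\sup\big(|F|+\mu^{-3/4}|\nabla F|\big).$$

For $\|x\|_X\le1$, set

$$A=A^*+\Delta Px,\qquad h=\mathcal B(Px)/G_*,\qquad g=g_0+\Delta^{-1}\log(1+\Delta h).$$

Lemma 6(i) gives $|h|\le C\|x\|_X(1+\tau)^{-3/4}$. Thus $g$ is holomorphic for small $\Delta$, including $\Delta=0$. The function $G=e^{\Delta g}$ has $\omega\hat G=A$, and $|A/P-1|\le1/2$.

With $\Sigma=e^{(1-\Delta)g}$, the residual of (3.3) is

$$\mathcal E=\Delta^{-1}(1/A-\kappa)-2K\hat\Sigma/\omega=\mathcal E_*-\frac{Px}{A^*A}-2K\,\frac{\widehat{\Sigma-\Sigma_*}}\omega .$$

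We have $|\Sigma-\Sigma_*|\le C(1+\tau)^{2\operatorname{Re}\Delta-11/4}$. By Lemma 6(ii), $\mathcal E$ also satisfies (A.3).

Define $\mathcal F(x,\Delta,z)$ by

$$\mathcal F_n=\mathcal E_n\ \text{ for }\omega_n\ge1,\qquad\nabla\mathcal F=P\,\nabla\mathcal E .$$

The two conditions are consistent because $P=1$ for $\omega\ge1$. Clearly $\mathcal F=0$ if and only if $\mathcal E=0$.

Summing the differences downward from $\omega\approx1$ gives $\|\mathcal F\|_Y\le C$. The map $\mathcal F$ is bounded and has holomorphic coordinates, so it is holomorphic with values in $Y$. Its domain and its bound are independent of $L$.

### A.4 Inversion at $\Delta=0$

At $\Delta=0$ we have

$$\mathcal F=2z-\omega\hat g_0-x-2\,\widehat{e^{g_0+\mathcal Bx}}/\omega .$$

By (2.1) and $g_0''=2e^{g_0}$, this vanishes at $x=z=0$. Its derivative in $x$ there is $-T$, where

$$Tx=x+\widehat{V\mathcal Bx}/\omega,\qquad V=2y_*^{-2}.$$

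We claim that $T:X\to Y$ has an inverse bounded uniformly in $L$.

If $Tx=0$, Parseval's identity gives $\sum|x_n|^2+\frac L2\int V|\mathcal Bx|^2=0$. So $T$ is injective.

Now let $\|F\|_Y\le1$, and let $F_0$ be its first entry. Summing differences shows that $\|F-F_0\|_X\le C$. Hence $f=\mathcal B(F-F_0)$ satisfies $|f|\le Cb$, where $b=y_*^{-3/4}$. Solve

$$-\eta''+V\eta=-Vf,\qquad\eta(0)=F_0,\qquad\eta'(L)=0 .$$

From $y_*''=-y_*\cos^2u$ and $y_*'^2+y_*^2\cos^2u=1$, we get $b''\le\frac{21}{32}Vb$. Also $b(0)=1$ and $b'(L)=0$. The maximum principle, applied to real and imaginary parts, gives $|\eta|\le Cb$.

Put $h=f+\eta$ and $x=\omega\hat h$. Since $\eta''=Vh$, equation (2.1) gives $x=F-\widehat{Vh}/\omega$, that is, $Tx=F$. Lemma 6(ii) gives $|x|\le C$ and $|\nabla x|\le C\mu^{3/4}$. In addition,

$$|x_0|\le\omega_0\int_0^L|h|\le C\mu_0^{3/4}.$$

Summing differences upward gives $\|x\|_X\le C$, which proves the claim.

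Cauchy's estimates bound the first and second derivatives of $\mathcal F$ uniformly. Hence $x\mapsto x+T^{-1}\mathcal F(x,\Delta,z)$ is a contraction of a fixed small ball for $|\Delta|,|z|<r$. Its fixed point is holomorphic and satisfies $\|x\|_X\le C(|\Delta|+|z|)$. For real parameters it is real, and then $A>0$. This gives the first bound in (3.5).

For $\omega_m\le1$, equation (A.2) gives $|\nabla(A/A^c)|\le C\omega^{3/4}$, and $|A/A^c|\asymp1$. So $|t_m-t_m^c|\le C\omega_m^{3/4}/m$. For $\omega_m\ge1$, both ratios are $1+O(1/m)$. They coincide at $\Delta=0$, so Schwarz's lemma supplies the factor $|\Delta|$. This proves Proposition 3. ∎

## B Existence of the edge value

Fix real $0<\Delta<r$ and $z=0$, and let $L\to\infty$. Then $y_*\to1+\tau$, together with its derivatives.

By the proof of Lemma 6(i), frequencies above $R$ contribute $O(1/(R\tau))$ to $\mathcal B(Px)$. The remaining part has Lipschitz constant $O(R)$. Hence $G$ converges locally uniformly on $(0,\infty)$ along subsequences.

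Along such a subsequence, $G-G_*$ converges in $L^2$ and $\Sigma$ converges in $L^1\cap L^2$, by (3.5). By (3.3) and (A.1), $A_n$ and $A_n^*$ converge whenever $\omega_n\to\omega>0$. The coefficients $(A-A^*)/\omega$ are dominated by $C\min(\omega^{-1/4},\omega^{-1})\in L^2$. Parseval's identity against test functions shows that their limit is the sine transform of the limit of $G-G_*$.

Any two subsequential limits thus differ by an $L^2$ function, and both satisfy (3.3) for all $\omega>0$ with $A>0$. The uniqueness argument of section 2.2, with Plancherel's theorem, shows that they coincide.

Next, $\nabla(\hat\Sigma/\omega)_m$ converges when $\omega_m\to\omega>0$. For $\Sigma-\Sigma_*$ this is dominated convergence in Lemma 6(ii), and for $\Sigma_*$ it follows in the same way from (A.1). By (3.3), $m(t_m-1)$ converges. By (4.1), so does $m^2[U_m(t_m)-U_m(t_m^c)]$.

Finally, $L\sigma$ is a Riemann sum in $\omega$, dominated by $C\min(\omega^{-1/2},\omega^{-2})$. It therefore has a limit. ∎

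## C Low-temperature limit of $v$

Fix an even $q\ge4$. Constants may now depend on $q$. We use (3.3) with $L=\pi/2$ and $\beta=\pi e^z\to\infty$, so that $\kappa\to0$. We verify that $G$ tends to the conformal solution, as expected from [3–5].

### C.1 Compactness

Both $G$ and $\Sigma$ are positive mixtures of the kernels in (2.2). These kernels are at most $2e^{-E\tau}$, and hence at most $2\omega^2/(\omega^2+E^2)$ when $\omega\tau\ge1$. Choosing $\omega_n\in[1/\tau,5/\tau]$ gives

$$G(\tau)^q\le4\omega_n^2\hat G_n\hat\Sigma_n\le C\tau^{-2}.$$

For a nonnegative decreasing function, the sine transform is at most the contribution of the first half-period. The mixture representation also gives $|\nabla\hat G|\le C\hat G$, and likewise for $\Sigma$. Therefore

$$|\hat G|+|\nabla\hat G|\le C\nu^{2\Delta-1},\qquad|\hat\Sigma|+|\nabla\hat\Sigma|\le C\nu^{1-2\Delta}. \tag{C.1}$$

Since $|G(\tau)|\le G(\operatorname{Re}\tau)$, Montel's theorem gives subsequential limits in the strip $0<\operatorname{Re}\tau<\pi$. By dominated convergence, any limit satisfies $2\Delta K\hat G\hat\Sigma=1$. Thus

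$$\hat G=e^\xi\hat G_c,\qquad\hat\Sigma=e^{-\xi}\hat\Sigma_c,$$

with $\xi$ and $\nabla\xi$ bounded. We show that $\xi=0$.

### C.2 Identification of the limit

Let $a=1+\Delta$ and $w=\sin^a\tau$. Its Fourier series is

$$w=\sum_{k\ge1}j_k(1-\cos2k\tau),\qquad j_k\propto\frac{\Gamma(k-a/2)}{\Gamma(k+1+a/2)}.$$

The $j_k$ are positive, decreasing and $O(k^{-1-a})$. Set $j_0=0$. For $f_1,f_2\in L^2$, Parseval's identity gives $\int wf_1f_2=Q(\hat f_1,\hat f_2)$, where

$$Q(x,y)=\frac1\pi\sum_{n,k\ge0}\Big[j_{|n-k|}(x_n-x_k)(y_n-y_k)+j_{n+k+1}(x_n+x_k)(y_n+y_k)\Big].$$

For sequences obeying (C.1), the terms have a common majorant whose sum over $k\le n$ is $O(n^{-a})$. To see this, treat $k\le n/2$ and $k>n/2$ separately. Hence $\int wG\Sigma=Q(\hat G,\hat\Sigma)$ persists in the limit.

By (3.4), the numbers

$$b_n=\tfrac4\pi\hat G_{c,n}\,\widehat{w\Sigma_c}_n,\qquad d_n=\tfrac4\pi\hat\Sigma_{c,n}\,\widehat{wG_c}_n$$

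are positive and $O(n^{-a})$. We have

$$\int wG\Sigma_c=\sum b_ne^{\xi_n},\qquad\int wG_c\Sigma=\sum d_ne^{-\xi_n},\qquad\int wG_c\Sigma_c=\sum d_n .$$

To justify these Parseval identities, truncate $G$, $\Sigma$ or $\Sigma_c$, respectively, at a finite height. The truncation is monotone, so its sine series converges boundedly, and its coefficients obey the same power bound as before. Dominated convergence then removes the truncation.

Similarly, whenever $x$ and $\nabla x$ are bounded,

$$Q(x\hat G_c,\hat\Sigma_c)=\sum b_nx_n,\qquad Q(\hat G_c,x\hat\Sigma_c)=\sum d_nx_n .$$

For finitely supported $x$ this follows from the series for $w$. The general case follows with the cutoff $(1-n/M)_+$.

For $n\ne k$, the $(n,k)$ term of $Q(e^\xi\hat G_c,e^{-\xi}\hat\Sigma_c)$ is a constant minus a positive multiple of

$$(j_{|n-k|}-j_{n+k+1})\cosh\log(\hat G_n/\hat G_k).$$

It is therefore concave in $\xi$, and the diagonal terms are constant. Bounding each term by its tangent at $\xi=0$ gives

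$$\int wG\Sigma\le\sum b_n(1+\xi_n)-\sum d_n\xi_n .$$

Since $\Sigma=G^{q-1}$ and $\Sigma_c=G_c^{q-1}$, we conclude that

$$0\le\int w(G-G_c)(\Sigma-\Sigma_c)\le-\sum b_n(e^{\xi_n}-1-\xi_n)-\sum d_n(e^{-\xi_n}-1+\xi_n).$$

This forces $\xi=0$, so $G\to(\sin\tau)^{-2\Delta}$ in the strip. Fatou's lemma finally gives

$$\liminf_{\beta\to\infty}\beta v=\pi\Delta^2K\,\liminf\int_0^\infty G(\tfrac\pi2+it)^q\,dt\ \ge\ \pi\Delta^2K\int_0^\infty\frac{dt}{\cosh^2t}=\pi\Delta^2K .$$

∎
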